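# Time-series data for which every linear compartmental model of minimal order is unidentifiable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this study, we ask whether observed data can force a parameter variety to have positive dimension, whichever model structure is chosen. We consider linear compartmental models with independent positive rates, dosed and sampled at the same compartment. Data of order $N$ consist of $2N-1$ numbers, and we allow every model with $N$ compartments, the least possible number.

For each $N\ge4$, we construct an open set of data, all sums of real decaying exponentials, for which the sparsest fitting model has exactly $2N-1+d_N$ rates. Here $d_N\ge1$ is explicit and $d_N=\frac23N\ln N+O(N)$. Every fitting $N$-compartment model therefore has a parameter variety of dimension at least $d_N$. For one of the sparsest models, the feasible rates form a product of spheres. It follows that phase-type distributions of order $n$ have no canonical form with $n$ states and $O(n)$ transitions. The restriction on the number of compartments is essential for the superlinear count.

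*Keywords:* unidentifiable model, parameter variety, compartmental model, parameter bounds, phase-type distribution.

## 1. Introduction

This study concerns the parameter variety of Komatsu & Yaguchi (2020), the set of all parameters with which a state-space model reproduces given time-series data. The variety depends on both the model and the data. We fix the data and ask how small the variety can be made by choosing the model.

We begin with an example. A tracer is injected into compartment $0$ and measured there:

$$
\begin{aligned}
\dot x_0&=-(a_1+a_2+a_3+a_8)x_0+a_7x_3+u, &\dot x_1&=a_1x_0-a_4x_1+a_6x_3,\\
\dot x_2&=a_2x_0+a_4x_1-a_5x_2, &\dot x_3&=a_3x_0+a_5x_2-(a_6+a_7)x_3,\qquad y=x_0 .
\end{aligned}\tag{1.1}
$$

There are eight rates, but the input-output equation has only seven coefficients, so the model is unidentifiable. One might hope to move along the parameter variety until a rate vanishes, or to connect the compartments more economically. For data generated near $a^*=(1,1,1,2,2,1,1,1)$, both attempts fail: no four-compartment model with seven or fewer rates fits.

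Komatsu & Yaguchi distinguish two responses to unidentifiability:

- replace the model by an identifiable one;
- keep the model and analyse all of its feasible parameters.

They motivate the second by practical constraints on models and experiments. In their analysis of viral dynamics, the variety of one subject reaches points where a parameter vanishes, whereas those of the other two subjects do not. This suggests our question. *Can the data alone rule out the first response, and how large a variety can they force?*

The feasible rates of compartmental models have been studied since Berman & Schoenfeld (1956). DiStefano (1983) and Cobelli & Toffolo (1984) derived ranges for unidentifiable rates, and Vajda et al. (1989) related the boundary of the feasible set to equivalent submodels. Meshkat et al. (2015) gave classes of models that become identifiable when leaks are removed. These results start from a chosen structure, whereas our question requires a lower bound over all structures.

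We consider models with $N$ compartments and independent positive rates, dosed and sampled at the same compartment. For every $N\ge4$, on a non-empty open set of data of order $N$,

1. we show that the least number of rates in a fitting model is $2N-1+d_N$, where $d_N\sim\frac23N\ln N$, and
2. we exhibit a model attaining this number whose feasible set is a product of spheres of total dimension $d_N$.

Thus, even in the sparsest model, the ratio of identifiable combinations to rates tends to zero. For $N\le3$, no open set of data forces unidentifiability.

**Remark 1.1.** Readers who know phase-type distributions will recognise a relative of the canonical form problem. Acyclic distributions of order $n$ have a form with $2n-1$ parameters (Cumani, 1982). O'Cinneide (1999) conjectured that a sparse "unicyclic" form of the same order always exists. He & Zhang (2005) proved this for order three and disproved it in general. One case of the order-three form of Horváth & Telek (2009) equates two rates instead of deleting one, which is close to our example (1.1). Sparse forms do exist if states may be added (Mocanu & Commault, 1999). To our knowledge, no superlinear lower bound at the minimal order was known.

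Our basic tool is a comparison of $\operatorname{tr}B^k$ with $\operatorname{tr}B^{2k}$. This idea comes from the trace inequalities of Loewy & London (1978) and Johnson (1981). We apply it to many lengths $k$ at once and convert the resulting count of cycles into a count of rates.

Section 2 gives the definitions, and Section 3 the construction. Section 4 works out (1.1) and interprets the varieties. Section 5 contains the main theorems and their proofs.

## 2. Definitions

Let $N=n+1$, and number the compartments $0,\dots,n$. A *model* $\mathcal M$ is a choice of edges $j\to i$ with $i\neq j$, and of leaks. Each edge and each leak has its own rate, and $a=(a_1,\dots,a_m)$ is the vector of rates. The equations are

$$
\dot x=Ax+ue_0,\qquad y=x_0,\qquad x(0)=0,\qquad A=\begin{pmatrix}A_{00}&h^\top\\ b&H\end{pmatrix}.
$$

Here $A_{ij}$ is the rate of $j\to i$, and $-A_{jj}$ is the sum of all rates leaving $j$. Put

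$$
p(s)=\det(sI-A),\qquad q(s)=\det(sI-H),\qquad r(s)=h^\top\operatorname{adj}(sI-H)\,b .
$$

The transfer function is $q/p$, and the input-output equation is $p(\mathrm d/\mathrm dt)y=q(\mathrm d/\mathrm dt)u$. Moreover,

$$
p=(s-A_{00})q-r,\qquad \deg r<n, \tag{2.1}
$$

so $(p,q)$ and $(A_{00},q,r)$ determine each other.

**Definition 2.1.** *Data* are a pair $v=(p,q)$ of real monic polynomials of degrees $N$ and $N-1$, regarded as a point of $\mathbb R^{2N-1}$. The data have *order* $N$ if $p$ and $q$ are coprime.

Data of order $N$ carry the same information as the noise-free impulse response. No model with fewer than $N$ compartments has this response. A model with $N$ compartments has it exactly when its pair is $(p,q)$. Write $c(a)$ for the pair produced by $\mathcal M$ at the rates $a$.

**Definition 2.2.** The *parameter variety* and the *feasible set* are

$$
V(\mathcal M,v)=\{a\in\mathbb C^m\mid c(a)=v\},\qquad V^+(\mathcal M,v)=V(\mathcal M,v)\cap(0,\infty)^m .
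$$

The model *fits* $v$ if $V^+(\mathcal M,v)\ne\emptyset$. We denote by $\mu(v)$ the least number of rates of an $N$-compartment model that fits $v$.

We use two elementary facts. First, the variety is defined by $2N-1$ equations, so each of its components has dimension at least $m-(2N-1)$.

Second, the coefficient of $s^{N-1}$ in $p$ is the sum of all the rates. Hence $c$ is proper on $[0,\infty)^m$, and its image is closed. There are finitely many models, so

$$
\{v\mid \mu(v)\le m\}\ \text{ is closed for every } m. \tag{2.2}
$$

## 3. Proposed construction

This section describes the models and the data, leaving their justification to Section 5. Assume $N\ge4$.

Let $S=\{1,3,4,5,7,9,11,12,\dots\}$ be the set of positive integers in which $2$ occurs with an even exponent. Every positive integer belongs to exactly one of $S$ and $2S$. Put

$$
n_k=\Big\lfloor \frac nk\Big\rfloor,\qquad d_N=\sum_{k\in S,\ 3\le k\le n}n_k .
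$$

The set $S$ has $\frac23t+O(\ln t)$ elements up to $t$. Partial summation gives $d_N=\frac23N\ln N+O(N)$.

### 3.1 Step 1: Construction of the model

The model $\mathcal M_N$ has

- the edges $0\to i$ for $1\le i\le n$;
- the chain $1\to2\to\dots\to n\to0$;
- a leak at $0$;
- the *feedback edges* $jk\to(j-1)k+1$, for $k\in S$, $3\le k\le n$ and $1\le j\le n_k$.

It has $2N-1+d_N$ rates. For each $k$, the feedback edges close $n_k$ disjoint cycles of length $k$. The model (1.1) is $\mathcal M_4$.

### 3.2 Steps 2 and 3: Construction of the data

In step 2, choose $\rho(\lambda)=\sum_{i=0}^{n-1}\rho_i\lambda^i$ such that the $\rho_i$ are positive and algebraically independent over $\mathbb Q$, and $\lambda^{n+1}-\rho$ has $n+1$ distinct real roots. Fix $\kappa$ greater than all these roots.

Such a polynomial exists. Let $E_j$ be the elementary symmetric functions of $1,\dots,n$. The coefficient of $\lambda^{n-j}$ in $(\lambda-E_1)\prod_{i=1}^n(\lambda+i)$ is $E_{j+1}-E_1E_j$. It is zero for $j=0$ and negative for $1\le j\le n$. A small perturbation of the negative coefficients gives $\rho$.

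In step 3, take a small $\varepsilon>0$, and put

$$
\eta=\varepsilon^{2n^2},\qquad w_k=\eta^{k+1}\varepsilon^{k^2}.
$$

Let $Q$ be the monic polynomial of degree $n$ whose roots have the power sums

$$
\pi_k=k\,n_kw_k\quad(k\in S,\ k\le n),\qquad
\pi_{2k}=k\big(n_k+\tfrac14\big)w_k^2\quad(k\in S,\ 2k\le n). \tag{3.1}
$$

Each of $\pi_1,\dots,\pi_n$ is prescribed exactly once, so Newton's identities determine $Q$. Set $P=\lambda Q-\rho$ and

$$
v_\varepsilon=(p,q),\qquad p(s)=P(s+\kappa),\quad q(s)=Q(s+\kappa).
$$

As $\varepsilon\to0$, we have $Q\to\lambda^n$ and $P\to\lambda^{n+1}-\rho$. For small $\varepsilon$, therefore, $p$ has $N$ distinct negative roots. It is also coprime to $q$, because $\rho(0)\ne0$.

## 4. Application in the analysis of tracer models

### 4.1 The four-compartment model

At $a^*$, with $\lambda=s+2$, the model (1.1) gives

$$
q=\lambda^3-4,\qquad r=\lambda^2+2\lambda+4,\qquad p(0)=4 .
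$$

Consider any four-compartment model that fits these data, and put $B=H+2I$. Then

$$
0=\operatorname{tr}B^2=\sum_iB_{ii}^2+\sum_{i\ne j}B_{ij}B_{ji}.
$$

All terms are non-negative, so $B$ has zero diagonal and no cycle of length two. Since $\operatorname{tr}B^3=12$, its edges form exactly one cycle of length three.

The coefficient of $\lambda^{2-j}$ in $r$ comes from routes that enter this cycle from $0$, take $j$ steps along it, and return to $0$. Each pair of an entry edge and an exit edge supplies one value of $j$. All three values occur, so there are at least four entry and exit edges in total. A leak is also needed, as $p(0)\neq0$. Thus at least eight rates are needed. By (2.2), the same holds for all nearby data.

### 4.2 Analysis of the varieties

Now generate the data with $a_4=2+\delta$ and $a_5=2-\delta$, where $\delta>0$ is small and the other rates are as in $a^*$. Let $(\alpha_1,\alpha_2,\alpha_3)=(a_4,a_5,a_6+a_7)$. Since $q=\prod_i(s+\alpha_i)-a_4a_5a_6$, the data impose

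$$
\alpha_1+\alpha_2+\alpha_3=6,\qquad \alpha_1^2+\alpha_2^2+\alpha_3^2=12+2\delta^2 .
$$

These equations define a circle. At each of its points, $q(0)$ determines $a_6$ and $a_7$, then $r$ determines $a_1,a_2,a_3$, and $A_{00}$ determines $a_8$. All these rates are positive by continuity. The feasible set is therefore a closed curve. The range of $a_4$ is $[2-2\delta/\sqrt3,\ 2+2\delta/\sqrt3]$, and neither end is attained at a submodel.

Theorem 5.2 gives the corresponding picture for larger $N$. Here $\mathbb S^j$ is the $j$-sphere, and $\mathbb S^0$ consists of two points.

| $N$ | Coefficients | Least number of rates | Feasible set of $\mathcal M_N$ |
|---|---|---|---|
| 4 | 7 | 8 | $\mathbb S^1$ |
| 5 | 9 | 11 | $\mathbb S^2$ |
| 7 | 13 | 17 | $\mathbb S^4\times\mathbb S^0$ |
| 10 | 19 | 27 | $\mathbb S^7\times\mathbb S^1\times\mathbb S^0$ |
| 13 | 25 | 38 | $\mathbb S^{10}\times\mathbb S^2\times\mathbb S^1\times\mathbb S^0$ |

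On these sets, every rate is bounded away from zero. A reduction procedure that follows exact fits until a rate vanishes therefore cannot succeed, however many unidentifiable directions remain.

## 5. Theoretical aspects of the proposed construction

### 5.1 Mathematical formulations

A real matrix $C$ is *Metzler* if its off-diagonal entries are non-negative. We regard $C_{ij}$ as the entry of the edge $j\to i$. Diagonal entries are loops, that is, cycles of length one, and they may be negative. Cycles have no repeated vertices.

The *weight* of a walk is the product of its entries. The trace of $C^\ell$ is the total weight of the closed walks of length $\ell$, and a cycle of length $\ell$ accounts for $\ell$ of them. Every closed walk splits into cycles, and its weight is the product of their weights.

**Definition 5.1.** A *realisation* of $v_\varepsilon$ is a Metzler matrix $C$, indexed by $0,\dots,n$, with characteristic polynomial $P$, whose block $B$ on $1,\dots,n$ has characteristic polynomial $Q$.

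If a model fits $v_\varepsilon$, then $A+\kappa I$ is a realisation. Every realisation satisfies $C_{00}=0$ and $\operatorname{tr}B^\ell=\pi_\ell$ for $\ell\le n$. Renumbering $1,\dots,n$ and conjugating by a positive diagonal matrix preserve realisations, cycle weights and the number of edges.

The following standard normalisation leads back to compartmental models. A matrix is *stable* if all its eigenvalues have negative real part.

**Proposition 5.1.** *Let $A$ be a stable irreducible Metzler matrix. There is exactly one positive diagonal matrix $T$ with $T_{00}=1$ such that $TAT^{-1}$ is compartmental and has its only leak at $0$. This leak is positive, and $T$ depends smoothly on $A$.*

*Proof.* Let $t$ be the diagonal of $T$. The column sums of $TAT^{-1}$ are $(t^\top A)_j/t_j$. They vanish for all $j\ne0$ exactly when $t^\top$ is a multiple of row $0$ of $(-A)^{-1}$. This row is positive by Perron–Frobenius theory, and the sum of column $0$ is then negative. $\square$

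### 5.2 Main theorems

Below, $n\ge3$ and $\rho$ are fixed and $\varepsilon\to0$. All estimates are uniform over the realisations.

**Proposition 5.2.** *For small $\varepsilon$, every realisation has the following properties.*

1. *A cycle of $B$ of length $\ell$ has weight $O(\eta^{\ell+1})$. If $\ell\in S$, its weight is $O(w_\ell)$.*
2. *Every cycle of $C$ has weight $O(1)$.*
3. *Some cycle through all $N$ compartments has weight bounded below by a positive constant.*

*Proof.* (1) The terms of $\operatorname{tr}B^2=\sum_iB_{ii}^2+\sum_{i\ne j}B_{ij}B_{ji}$ are non-negative, and their sum is $O(w_1^2)$. Hence $B_{ii}=O(w_1)$, which is the case $\ell=1$.

Let $2\le\ell\le n$, and assume the claim for shorter cycles. A closed walk of length $\ell$ that splits into $g\ge2$ cycles has weight $O(\eta^{\ell+g})$. The cycles of length $\ell$ therefore have total weight $\pi_\ell/\ell+O(\eta^{\ell+2})$. By (3.1), this is $O(w_\ell)$ for $\ell\in S$ and $O(\eta^{\ell+2})$ otherwise. Their weights are non-negative, so each obeys the same bound.

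(2) By (1), the matrix $C+I$ is non-negative for small $\varepsilon$. Its eigenvalues are bounded, because $P$ converges. The weight of a cycle of length $\ell\ge2$ is at most $\operatorname{tr}(C+I)^\ell=O(1)$.

(3) Expand $\det(-C)=P(0)=-\rho_0$ over the coverings of the compartments by disjoint cycles. A covering by two or more cycles includes a cycle of $B$, so it contributes $o(1)$ by (1) and (2). Hence the cycles through all the compartments have total weight $\rho_0+o(1)$. There are at most $n!$ of them. $\square$

We first prove the lower bound.

**Theorem 5.1.** *For all sufficiently small $\varepsilon$, every realisation of $v_\varepsilon$ has at least $2n+d_N$ non-zero off-diagonal entries.*

*Proof.* Suppose that there are counterexamples along a sequence $\varepsilon\to0$. Renumber the compartments so that the cycle in Proposition 5.2(3) is $0\to1\to\dots\to n\to0$. Conjugate so that its first $n$ entries are $1$. Its last entry is then bounded above and below by positive constants. Passing to a subsequence, we may assume that the graph is fixed.

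Call $j\to i$ *backward of span* $\sigma=j-i+1$ if $1\le i\le j\le n$. Thus the loops of $B$ have span one. The entry of a backward edge equals the weight of the cycle $i\to\dots\to j\to i$, so it is $O(\eta^{\sigma+1})$.

Call the remaining edges *forward*. These are the edges $i\to j$ with $0\le i<j\le n$, and the edges $i\to0$ with $i\geq 1$. They lie on the cycles $0\to\dots\to i\to j\to\dots\to n\to0$ and $0\to\dots\to i\to0$, respectively. By Proposition 5.2(2), their entries are $O(1)$.

*Forward edges.* Pass to a subsequence on which $C$ converges. The limit is supported on forward edges and has characteristic polynomial $\lambda^{n+1}-\rho$. Apart from the $n$ entries normalised to $1$, it must have at least $n$ non-zero entries. Indeed, the algebraically independent numbers $\rho_0,\dots,\rho_{n-1}$ are polynomials in those entries with integer coefficients. Hence there are at least $2n$ forward edges.

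*Backward edges.* Fix $k\in S$ with $3\le k\le n$. Let $\beta_1,\dots,\beta_\nu$ be the non-zero entries of span $k$. We show that $\nu\ge n_k$.

Consider a closed walk of length $k$ in $B$ whose backward steps have spans $\sigma_1,\dots,\sigma_g$. Necessarily $g\ge1$. These steps descend by $\sum_i(\sigma_i-1)$ in total, while each of the other $k-g$ steps rises by at least one. Thus $\sum_i\sigma_i\ge k$.

The weight of the walk is $O(\eta^{\sum_i\sigma_i+g})$. This is $O(\eta^{k+2})=o(w_k)$ unless $g=1$ and $\sigma_1=k$. In that case every forward step rises by exactly one, and the walk is the cycle closed by an edge of span $k$. Therefore, by (3.1),

$$
\sum_{i=1}^\nu\beta_i=(n_k+o(1))\,w_k . \tag{5.1}
$$

In particular $\nu\ge1$, which settles the case $2k>n$.

Suppose that $2k\le n$. Going twice around these $\nu$ cycles contributes $k\sum_i\beta_i^2$ to $\operatorname{tr}B^{2k}$. Any other closed walk of length $2k$ has non-negative weight unless it contains a loop. For a walk containing a loop, Proposition 5.2(1) leaves two possibilities.

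- It splits into a loop and one cycle of length $2k-1$. This length is odd, so it lies in $S$. The weight is $O(w_1w_{2k-1})=O(\varepsilon^{2(k-1)^2}w_k^2)$.
- It splits into at least three cycles. The weight is $O(\eta^{2k+3})=O(\varepsilon^{2n^2-2k^2}w_k^2)$.

Both bounds are $o(w_k^2)$. Hence (3.1) gives

$$
\sum_{i=1}^\nu\beta_i^2\le\big(n_k+\tfrac14+o(1)\big)w_k^2 . \tag{5.2}
$$

By (5.1), (5.2) and the Cauchy–Schwarz inequality,

$$
\nu\ge\frac{n_k^2}{n_k+1/4}-o(1)>n_k-1
$$

for small $\varepsilon$. Thus $\nu\ge n_k$.

Edges of different spans are distinct. Summing over $k$ gives at least $d_N$ backward edges that are not loops. Together with the forward edges, this contradicts the choice of the counterexamples. $\square$

Next, we show that the bound is attained on an open set of data, and we determine the feasible set.

**Theorem 5.2.** *For every $N\ge4$, there is a non-empty open set $U\subset\mathbb R^{2N-1}$ such that the following hold for every $v=(p,q)\in U$.*

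1. *The data have order $N$, and $p$ has $N$ distinct negative roots.*
2. *The model $\mathcal M_N$ fits $v$, and $V^+(\mathcal M_N,v)$ is diffeomorphic to the $d_N$-dimensional manifold*
$$
\prod_{k\in S,\ 2k\le n}\mathbb S^{\,n_k-2}.
$$
3. *We have $\mu(v)=2N-1+d_N$. Consequently, for every $N$-compartment model that fits $v$, all components of the parameter variety have dimension at least $d_N$.*

*Proof.* *Coordinates.* Given positive rates of $\mathcal M_N$, conjugate $A+\kappa I$ by a positive diagonal matrix so that the chain $1\to\dots\to n\to0$ has entries $1$. This determines a unique matrix $C$. Write

- $\gamma$ for $C_{00}$;
- $b_i$ for the entry of $0\to i$;
- $w_1z_{1j}$ for the loop at $j\ge1$;
- $w_kz_{kj}$ for the entry of the $j$-th feedback edge of span $k$.

A strongly connected compartmental matrix with a positive leak is stable. By Proposition 5.1, the map $a\mapsto(\gamma,b,z)$ is therefore a diffeomorphism onto the open set where $b>0$, $z_{kj}>0$ for $k\ge3$, and $C-\kappa I$ is stable.

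By (2.1) and Newton's identities, we may use $\gamma$, the traces $\operatorname{tr}B,\dots,\operatorname{tr}B^n$ and the coefficients of $r$ as coordinates for the data. The only path in $B$ from $i$ to $n$ without repeated vertices is $i\to i+1\to\dots\to n$. Hence, with $\lambda=s+\kappa$,

$$
r=\sum_{i=1}^n b_i\,Q_{i-1}(\lambda), \tag{5.3}
$$

where $Q_{i-1}$ is the characteristic polynomial of $B$ restricted to $1,\dots,i-1$, and $Q_0=1$. For fixed $z$, the map $b\mapsto r$ is linear and unitriangular. It tends to the identity as $\varepsilon\to0$, uniformly for bounded $z$.

*The trace equations.* Define a polynomial map to $\mathbb R^n$ by

$$
\Phi_\varepsilon(z)=\left(\Big(\frac{\operatorname{tr}B^k}{kw_k}\Big)_{k\in S,\,k\le n},\ \Big(\frac{\operatorname{tr}B^{2k}}{kw_k^2}\Big)_{k\in S,\,2k\le n}\right).
$$

A cycle of $B$ climbs from its least vertex to its greatest through every vertex between them, so it returns by a single edge. The cycles of $B$ are thus the loops and the cycles closed by feedback edges. Their lengths lie in $S$, and distinct cycles of equal length are disjoint.

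A closed walk of length $\ell$ that splits into cycles of lengths $k_1,\dots,k_g$ has weight $\eta^{\ell+g}\varepsilon^{k_1^2+\dots+k_g^2}$ times a monomial in $z$.

- For $\ell=k\in S$, the terms with $g\ge2$ are $o(w_k)$.
- For $\ell=2k\le n$ with $k\in S$, there is no term with $g=1$, since $2k\notin S$. The terms with $g\ge3$, or with $g=2$ and $k_1\ne k_2$, are $o(w_k^2)$. The remaining walks go twice around one cycle.

Therefore $\Phi_\varepsilon$ converges coefficientwise to

$$
\Phi_0(z)=\Big(\big(\textstyle\sum_jz_{kj}\big)_{k\in S,\,k\le n},\ \big(\sum_jz_{kj}^2\big)_{k\in S,\,2k\le n}\Big).
$$

*The fibre.* Equations (3.1) say that $\Phi_\varepsilon(z)=\zeta$, where $\zeta=\big((n_k)_k,(n_k+\frac14)_k\big)$. The set $Z=\Phi_0^{-1}(\zeta)$ is a product over $k$.

If $2k>n$, the factor is the point $z_{k1}=1$. If $2k\le n$, it is the sphere of radius $\frac12$ about $(1,\dots,1)$ in the hyperplane $\sum_jz_{kj}=n_k$. Thus $Z$ is the product in (2), and all its coordinates are at least $\frac12$. The points of these spheres are not constant vectors, so $\Phi_0$ is a submersion along $Z$. In particular, $\dim Z=\sum_{k\in S,\,k\le n}n_k-n=d_N$.

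By Proposition 5.2(1), the vector $z$ of every feasible point for $v_\varepsilon$ lies in a closed ball independent of $\varepsilon$. Enlarge the ball so that its interior contains $Z$. On this ball, $\Phi_\varepsilon\to\Phi_0$ in $C^1$. Compact regular fibres are stable under small $C^1$ perturbations. Hence, for small $\varepsilon$, the fibre $\Phi_\varepsilon^{-1}(\zeta)$ in the ball is regular, close to $Z$, and diffeomorphic to $Z$.

Each $z$ in this fibre extends uniquely to a realisation. We must take $\gamma=0$, and (5.3) with $r=\rho$ gives $b_i=\rho_{i-1}+o(1)>0$. The matrix $C-\kappa I$ is stable because its characteristic polynomial is $p$. This proves (2) at $v_\varepsilon$. By (5.3), it also shows that $c$ is a submersion along $V^+(\mathcal M_N,v_\varepsilon)$.

*Passing to an open set.* Fix a sufficiently small $\varepsilon$. Since $p(0)\ne0$, every fitting model has a leak. Theorem 5.1 therefore gives $\mu(v_\varepsilon)\ge2N-1+d_N$. By (2.2) and Section 3.2, this inequality and (1) hold on an open ball $U$ about $v_\varepsilon$.

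It follows that every non-negative rate vector of $\mathcal M_N$ with data in $U$ is positive. The map $c$ is proper on the closed orthant, so, after shrinking $U$, it is a proper submersion over $U$. By Ehresmann's theorem, all its fibres over $U$ are diffeomorphic. This proves (2) throughout $U$. The model $\mathcal M_N$ then attains the lower bound, which proves (3). $\square$

**Remark 5.1.** By Sard's theorem, for almost every $v\in U$, the feasible set of each fitting $N$-compartment model is a real manifold of dimension $m-(2N-1)\ge d_N$. The conclusion therefore also holds for positive real rates.

**Corollary 5.1.** *For every $n\ge3$, there is a phase-type distribution of order $n$ with the following property. Every representation on $n$ states has at least $2n+d_{n+1}$ non-zero numbers among its initial probabilities, transition rates and exit rates.*

*Proof.* Take $v\in U$ and feasible rates of $\mathcal M_N$. The duration of an excursion from $0$ into $\{1,\dots,n\}$ is phase-type, with Laplace transform $q(0)r(s)/\big(r(0)q(s)\big)$. It has order $n$ because $q$ and $r$ are coprime.

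Given any representation on $n$ states, direct its exits to a new compartment $0$. Use the initial probabilities, multiplied by $r(0)/q(0)$, as the rates out of $0$. Add a leak $p(0)/q(0)$ at $0$. By (2.1), the resulting model fits $v$, so Theorem 5.2(3) applies. $\square$

Finally, the threshold $N=4$ is exact. This is the classical Coxian form in low order (cf. Cumani, 1982).

**Proposition 5.3.** *Let $N\in\{2,3\}$. If some model fits $v$ and $q(0)\ne0$, then $\mu(v)\le2N-1$. Consequently, almost all data that can be fitted are fitted by a model with a finite parameter variety.*

*Proof.* For $N=2$, write $q=s+\alpha$. Give $1\to0$ the rate $\alpha$ and $0\to1$ the rate $r/\alpha$.

For $N=3$, the Metzler matrix $H$ has real eigenvalues $-\alpha_2\le-\alpha_1<0$, and $\operatorname{adj}(-\alpha_1I-H)$ is non-negative. Hence $r=\beta_0+\beta_1(s+\alpha_1)$ with $\beta_0,\beta_1\ge0$. Give the edges $1\to2$, $2\to0$, $0\to1$ and $0\to2$ the rates $\alpha_1$, $\alpha_2$, $\beta_0/(\alpha_1\alpha_2)$ and $\beta_1/\alpha_2$.

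In both cases, add the leak $p(0)/q(0)\ge0$ at $0$ and delete zero rates. By (2.1), the model fits $v$. The last assertion holds because a polynomial map $\mathbb C^m\to\mathbb C^{2N-1}$ with $m\le2N-1$ has finite fibres outside a proper algebraic subset. $\square$

## 6. Conclusion

A positive-dimensional parameter variety need not result from a poor choice of structure. For every order $N\ge4$, an open set of data admits compartmental models of minimal order, but only unidentifiable ones. The dimension forced by these data grows like $\frac23N\ln N$, although the data consist of only $2N-1$ numbers.

The result has three limitations. First, the rates are independent parameters, so we do not exclude restoring identifiability by imposing relations among them. Second, the set $U$ may be very small, and we make no claim about how often experiments produce such data. Third, the number of compartments is minimal. The appendix shows, for even $N$, that one extra compartment with an exactly cancelled mode reduces the number of rates needed for $v_\varepsilon$ to $O(N)$.

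A model has at most $N^2$ rates. The true growth of the largest finite value of $\mu$, between $N\ln N$ and $N^2$, remains open.

## Appendix. A realisation with one additional compartment

Let $N\ge4$ be even, so that $n$ is odd, and let $\varepsilon$ be small. Put $\xi=\lambda-w_1$. Since $\pi_1=nw_1$, we may write $Q=\xi^n-\sum_{\ell=2}^n\theta_\ell\xi^{n-\ell}$.

Newton's identities give $\theta_2=w_1^2/8$ and $\theta_\ell=\pi_\ell/\ell+O(\eta^{\ell+2})$. Thus $\theta_\ell\sim n_\ell w_\ell$ for odd $\ell\ge3$, and the negative part of $\theta_\ell$ is $O(\eta^{\ell+2})$ for even $\ell$. With $\theta_1=\theta_{n+1}=0$, the numbers $\tau_\ell=\theta_\ell+\eta\theta_{\ell-1}$ are therefore positive for $2\le\ell\le n+1$. They satisfy

$$
(\xi+\eta)Q=\xi^n(\xi+\eta)-\sum_{\ell=2}^{n+1}\tau_\ell\,\xi^{n+1-\ell}.
$$

Form a Metzler matrix on $0,\dots,n+1$ with diagonal $(0,w_1,\dots,w_1,w_1-\eta)$ and the following edges:

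- the chain $1\to\dots\to n+1$ and the edge $n\to0$, with entries $1$;
- $n+1\to n+2-\ell$ for $2\le\ell\le n+1$, with entry $\tau_\ell$;
- $0\to i$ for $1\le i\le n$, with entry the coefficient of $\xi^{i-1}$ in $\rho$.

Its three polynomials in (2.1), in the variable $\lambda$, are $(\xi+\eta)P$, $(\xi+\eta)Q$ and $(\xi+\eta)\rho$. Subtract $\kappa I$ and apply Proposition 5.1. This gives a model with $N+1$ compartments, $3N-1$ rates, and the transfer function of $v_\varepsilon$.

## References

Berman, M. & Schoenfeld, R. (1956) Invariants in experimental data on linear kinetics and the formulation of models. *J. Appl. Phys.*, **27**, 1361–1370.

Cobelli, C. & Toffolo, G. (1984) Identifiability from parameter bounds. Structural and numerical aspects. *Math. Biosci.*, **71**, 237–243.

Cumani, A. (1982) On the canonical representation of homogeneous Markov processes modelling failure-time distributions. *Microelectron. Reliab.*, **22**, 583–602.

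DiStefano, J. J., III (1983) Complete parameter bounds and quasiidentifiability conditions for a class of unidentifiable linear systems. *Math. Biosci.*, **65**, 51–68.

He, Q.-M. & Zhang, H. (2005) A note on unicyclic representations of phase type distributions. *Stoch. Models*, **21**, 465–483.

Horváth, G. & Telek, M. (2009) On the canonical representation of phase type distributions. *Perform. Eval.*, **66**, 396–409.

Johnson, C. R. (1981) Row stochastic matrices similar to doubly stochastic matrices. *Linear Multilinear Algebra*, **10**, 113–130.

Komatsu, M. & Yaguchi, T. (2020) Method for estimating hidden structures determined by unidentifiable state-space models and time-series data based on the Gröbner basis. arXiv:2012.11906.

Loewy, R. & London, D. (1978) A note on an inverse problem for nonnegative matrices. *Linear Multilinear Algebra*, **6**, 83–90.

Meshkat, N., Sullivant, S. & Eisenberg, M. (2015) Identifiability results for several classes of linear compartment models. *Bull. Math. Biol.*, **77**, 1620–1651.

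Mocanu, S. & Commault, C. (1999) Sparse representations of phase-type distributions. *Stoch. Models*, **15**, 759–778.

O'Cinneide, C. A. (1999) Phase-type distributions: open problems and a few properties. *Stoch. Models*, **15**, 731–757.

Vajda, S., DiStefano, J. J., III, Godfrey, K. R. & Fagarasan, J. (1989) Parameter space boundaries for unidentifiable compartmental models. *Math. Biosci.*, **97**, 27–60.
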